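\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\lf}{\lambda_\mathrm{f}}
\newcommand{\lam}{\lambda}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{Symmetry of optimal dragging in dissipative linear media from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moving a harmonically trapped particle over a fixed distance in a fixed time is a basic problem of finite-time thermodynamics. Loos, Monter, Ginot, and Bechinger found that, in an initially relaxed linear medium and without feedback, a protocol minimizes the mean work exactly when both the protocol and the mean trajectory are symmetric under time reversal. Here we give a short proof of this theorem. Commutativity of convolution yields one identity for the work, from which all three implications can be read off. The equation of motion is never solved, and no response function or integral optimality equation appears. The argument allows any mass, zero-mean noise, and memory kernel for which the mean dynamics is well posed and every nontrivial cyclic motion of the trap costs positive work. It includes jumps of the trap and, with inertia, delta peaks. The positivity condition follows from the uniqueness of the optimum that the original proof takes for granted. We also show that it cannot be weakened: for nonzero displacement, the criterion is false or vacuous whenever the condition fails.
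\end{abstract}

\maketitle

The cheapest way to drag a colloidal particle through a fluid depends strongly on the fluid. In a viscous liquid, the trap should jump, move uniformly, and jump again~\cite{schmiedl}. Inertia adds delta peaks to this protocol~\cite{gomez}, and memory bends its linear part. Loos, Monter, Ginot, and Bechinger~\cite{loos} discovered a property common to these cases: a process is optimal if and only if the protocol and the mean particle trajectory are both time-reversal symmetric. Related symmetries have since been examined for transitions between steady states~\cite{monter,luo} and for other boundary conditions~\cite{reinalter}.

The proof in Ref.~\cite{loos}, the only proof of the full equivalence that we know, consists of three calculations. The first writes the work as a double integral over the trajectory and shows that it is invariant under time reversal. The second solves the dynamics by Laplace transformation and repeats the argument for a double integral over the protocol. Both rely on the optimum being unique. The third derives an integral equation by variational calculus and checks that symmetric processes satisfy it.

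Parts of the statement are also known in neighboring settings. For weak driving, Naz\'e, Deffner, and Bonan\c{c}a~\cite{naze22} showed that time reversal preserves the Euler-Lagrange equation. Naz\'e~\cite{naze23} deduced the symmetry of the optimal protocol from the definiteness of the kernel, and then recast that equation as a reflection property of a convolution, which is close in spirit to step (ii) below. A quadratic problem of the same form arises in optimal trading, where minimizers are characterized by a Fredholm equation~\cite{gatheral} and a sign condition on the cost of round trips is standard~\cite{huberman}.

Here, we replace the three calculations by one identity, Eq.~\eqref{eq:key}. It states that, at a symmetric protocol, the gradient of the work is proportional to the asymmetry of the mean velocity. The tool behind it is classical. Convolving two processes with each other is the idea of Graffi's reciprocal theorem~\cite{graffi} and underlies Gurtin's variational principles~\cite{gurtin}. In learning control, the same property is used to obtain gradients from time-reversed runs~\cite{ye,aarnoudse}. Our contribution is to derive the whole symmetry theorem from it and to determine when the theorem holds.

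\section{Theoretical setup}\label{sec:setup}

As in Ref.~\cite{loos}, a particle of mass $m\ge0$ in a trap of stiffness $\kappa>0$ and center $\lam(t)$ obeys
\begin{equation}\label{eq:GLE}
m\ddot X+\int_{-\infty}^{t}\Gamma(t-t')\dot X(t')\,\mathrm{d}t'=\kappa(\lam-X)+\nu .
\end{equation}
The noise $\nu$ has zero mean and is otherwise arbitrary. The memory kernel $\Gamma$ vanishes for negative times and may be a distribution. A \textit{protocol} is a deterministic $\lam$ with $\lam=0$ for $t<0$ and $\lam=\lf$ for $t>\tf$. The system starts relaxed, so the mean trajectory $x=\langle X\rangle$ vanishes for $t<0$. Averaging Eq.~\eqref{eq:GLE} gives
\begin{equation}\label{eq:mean}
\kappa\lam=m\ddot x+\Gamma*\dot x+\kappa x=L*x ,
\end{equation}
where $*$ denotes convolution and $L=m\ddot\delta+\dot\Gamma+\kappa\delta$. One integration by parts turns the mean work $\kappa\int\dot\lam(\lam-x)\dt$ into
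\begin{equation}\label{eq:W}
W[\lam]=\frac{\kappa\lf^2}{2}-\kappa\int(\lf-\lam)\,\dot x\dt .
\end{equation}
Integrals without limits run over $[0,\tf]$, end points included. A protocol is \textit{optimal} if it minimizes $W$.

Protocols may jump, and for $m>0$ one may also admit delta peaks. At a jump, every function takes its midpoint value. We assume throughout that Eq.~\eqref{eq:mean} is well posed, so that each protocol has one mean trajectory. Appendix~\ref{app:jumps} specifies the function classes.

The difference $\eta$ of two protocols is a \textit{cycle}, that is, a trap motion that vanishes outside $[0,\tf]$. Performed on its own, it produces a mean trajectory $y$ with $\kappa\eta=L*y$. By Eq.~\eqref{eq:W} with $\lf=0$, it costs $W[\eta]=\kappa\int\eta\dot y\dt$. We call the medium \textit{dissipative} if
\begin{equation}\label{eq:diss}
W[\eta]>0\quad\text{for every cycle }\eta\neq0 .
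\end{equation}
This asks no more than the original proof does. Indeed, if $\lam^*$ is the unique optimum, then, since $W$ is quadratic,
\[
2W[\eta]=W[\lam^*+\eta]+W[\lam^*-\eta]-2W[\lam^*]>0 .
\]

Finally, $\lam$ and $x$ are called \textit{symmetric} if, respectively,
\begin{align}
\lam(t)+\lam(\tf-t)&=\lf &&\text{for all }t,\label{eq:syml}\\
x(t)+x(\tf-t)&=x(\tf^+) &&\text{for }0<t<\tf .\label{eq:symx}
\end{align}
The words \textit{even} and \textit{odd} refer to the reflection $t\mapsto\tf-t$.

\section{Optimal control without memory}

The overdamped viscous liquid shows why both symmetries are needed. Here Eq.~\eqref{eq:mean} reads $\lam=x+\tau_0\dot x$, with relaxation time $\tau_0>0$. The uniform motion $x=ct$ is symmetric for every $c$. It is produced by $\lam=c(t+\tau_0)$ on $(0,\tf)$, which is symmetric only for
\begin{equation}
c=\frac{\lf}{\tf+2\tau_0}.
\end{equation}
This is the optimum of Ref.~\cite{schmiedl}. With inertia, adding the odd pair of peaks $(mc/\kappa)[\delta(t)-\delta(t-\tf)]$ keeps both symmetries and gives the optimum of Ref.~\cite{gomez}.

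Every other $c$ gives a symmetric trajectory with an asymmetric protocol. Conversely, for $\lf\ne0$ the symmetric ramp $\lam=\lf t/\tf$ has $\dot x\propto1-e^{-t/\tau_0}$, so its trajectory is asymmetric. These are essentially the counterexamples of Ref.~\cite{loos}. Neither symmetry implies the other, and hence, by the theorem below, neither alone implies optimality.

\section{Symmetry proof}\label{sec:proof}

We now prove the theorem of Ref.~\cite{loos} in the following form. \textit{In the setting of Sec.~\ref{sec:setup}, let the medium be dissipative. Then a protocol $\lam$ is optimal if and only if $\lam$ and $x$ are both symmetric, and there is at most one such protocol.}

The derivative of the left side of Eq.~\eqref{eq:symx} is the velocity asymmetry
\begin{equation}
a(t)=\dot x(t)-\dot x(\tf-t),
\end{equation}
which is odd. For a symmetric protocol, therefore,
\begin{align}
x\text{ symmetric}\ &\Leftrightarrow\ a=0\text{ on }[0,\tf]\nonumber\\
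&\Leftrightarrow\ \textstyle\int\eta\,a\dt=0\text{ for all cycles }\eta.\label{eq:test}
\end{align}
Jumps and peaks at the two end points do not affect this (Appendix~\ref{app:jumps}).

Let $\lam$ be a symmetric protocol and $\eta$ a cycle, with trajectories $x$ and $y$. Since convolution is commutative, Eq.~\eqref{eq:mean} gives
\begin{equation}\label{eq:comm}
\kappa\,\lam*\dot y=L*x*\dot y=L*y*\dot x=\kappa\,\eta*\dot x .
\end{equation}
Evaluating this at time $\tf$ and using $\lam(\tf-t)=\lf-\lam(t)$, we obtain
\begin{equation}\label{eq:rec}
\int(\lf-\lam)\,\dot y\dt=\int\eta(t)\,\dot x(\tf-t)\dt .
\end{equation}
Now insert $\lam+\eta$ and $x+y$ into Eq.~\eqref{eq:W}. The two cross terms are $\kappa\int\eta\dot x\dt$ and $-\kappa\int(\lf-\lam)\dot y\dt$, so that Eq.~\eqref{eq:rec} yields
\begin{equation}\label{eq:key}
\boxed{\;W[\lam+\eta]=W[\lam]+W[\eta]+\kappa\int\eta\,a\dt\;}
\end{equation}
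for every symmetric protocol $\lam$ and every cycle $\eta$. The three implications follow.

\textit{(i) Optimality $\Rightarrow$ symmetry of the protocol.} Any protocol $\mu$ can be written as $\mu=\lam+\eta$, where
\[
\eta(t)=\tfrac12\left[\mu(t)+\mu(\tf-t)-\lf\right]
\]
is an even cycle and $\lam$ is a symmetric protocol. As $a$ is odd, the integral in Eq.~\eqref{eq:key} vanishes. Thus $W[\mu]=W[\lam]+W[\eta]$, and by Eq.~\eqref{eq:diss}, $\mu$ can be optimal only if $\eta=0$.

\textit{(ii) Optimality $\Rightarrow$ symmetry of the trajectory.} An optimal $\lam$ is symmetric by (i). Applying Eq.~\eqref{eq:key} to $\epsilon\eta$ gives $\epsilon^2W[\eta]+\epsilon\kappa\int\eta\,a\dt\ge0$ for all real $\epsilon$. Hence $\int\eta\,a\dt=0$ for all cycles, and $x$ is symmetric by Eq.~\eqref{eq:test}.

\textit{(iii) Both symmetries $\Rightarrow$ optimality.} By Eq.~\eqref{eq:test}, the integral in Eq.~\eqref{eq:key} vanishes for all cycles. Every other protocol $\lam+\eta$ therefore costs $W[\lam]+W[\eta]>W[\lam]$.

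This completes the proof. Step (iii) gives a strict global minimum, without fixing the final state of the particle. Moreover, Eqs.~\eqref{eq:test} and \eqref{eq:key} do not use Eq.~\eqref{eq:diss}. Even in a nondissipative medium, a symmetric protocol is thus a stationary point of the work exactly when its trajectory is symmetric.

\section{Range of validity}\label{sec:range}

The remarks of this section are not needed for the proof. They show that its assumptions hold in the usual models and that condition~\eqref{eq:diss} loses nothing.

First, consider the kernels
\begin{equation}\label{eq:kernels}
\Gamma(t)=2\gamma\delta(t)+g(t),\qquad g(t)=\int_{(0,\infty)}e^{-st}\rho(\mathrm{d}s),
\end{equation}
for $t\ge0$. The first term stands for the instantaneous friction $\gamma\dot x$ with $\gamma\ge0$, the measure $\rho$ is nonnegative, and $g$ is locally integrable. This family contains viscous liquids, the Maxwell model of Ref.~\cite{loos}, and power laws $t^{-\alpha}$ with $0<\alpha<1$. If $\Gamma\ne0$ and at least one of $m$ and $\gamma$ is positive, the dynamics is well posed and the medium is dissipative (Appendix~\ref{app:media}).

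Second, some restriction on $\Gamma$ is unavoidable. For $\Gamma=0$ and $m>0$, the work equals the final mechanical energy of the mean motion and is nonnegative. Any smooth path with $x=0$ for $t\le0$ and $x=\lf$ for $t\ge\tf$ is produced by the protocol $\lam=x+m\ddot x/\kappa$ at zero cost. All these processes are optimal, whether symmetric or not.

In fact, Eq.~\eqref{eq:diss} is exactly the restriction needed. \textit{Let $\lf\neq0$ and suppose that an optimal protocol exists. If optimality is equivalent to the symmetry of both $\lam$ and $x$, then the medium is dissipative.} This again follows from Eqs.~\eqref{eq:rec} and \eqref{eq:key} (Appendix~\ref{app:sharp}). For $\lf\ne0$, Sec.~\ref{sec:proof} therefore covers every well-posed model in which the criterion is true and not vacuous.

\section{Conclusion \& Outlook}

For harmonic traps in dissipative linear media, the symmetry criterion of Loos \textit{et al.}\ follows from the commutativity of convolution and the positive cost of cycles. Symmetrizing an asymmetric protocol lowers the work, and at a symmetric protocol the gradient of the work is $\kappa a$. Like the original theorem, this characterizes the optimum without asserting that it exists for every kernel.

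The identity also suggests how to improve a protocol in practice. For the media of Eq.~\eqref{eq:kernels} treated above, the restriction of $a$ to $[0,\tf]$ is an odd cycle. Subtracting a small positive multiple of it from a symmetric, nonoptimal protocol preserves the symmetry and lowers the work. As in learning control~\cite{ye,aarnoudse}, this step needs only a measured trajectory and no model of the medium. We have not studied the convergence of its iteration.

\appendix

\section{Treatment of jumps and peaks}\label{app:jumps}

All results hold in either of the following two classes. Well-posedness means that each protocol and each cycle in the class has a unique trajectory with the stated properties. BV stands for locally bounded variation.

\textit{Class J (jumps, $m\ge0$).} Protocols and trajectories are BV, so $\dot x$ is a locally finite measure.

\textit{Class P (peaks, $m>0$).} Protocols are locally finite measures. The velocity $\dot x$ is BV, jumps by $\kappa p/m$ at a peak of weight $p$, and is continuous elsewhere.

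In both classes, every integral in Eq.~\eqref{eq:W} and Sec.~\ref{sec:proof} pairs a measure with a BV function taken at its midpoint values. For singular protocols, Eq.~\eqref{eq:W} defines the work, and it is the limit of the work of smoothed protocols. Indeed, smoothing $\lam$, and hence $x$, with an even mollifier $\varphi$ amounts to smoothing the BV factor with $\varphi*\varphi$, and the result converges boundedly to its midpoint values.

\textit{Equations~\eqref{eq:comm} and \eqref{eq:rec}.} For distributions supported in $[0,\infty)$, convolution is commutative and associative, and a derivative may be moved between factors~\cite{schwartz}. So Eq.~\eqref{eq:comm} holds for distributions. Each outer member is the convolution of a measure with a BV function. By dominated convergence, its one-sided limits can be taken under the integral, so it equals their average at every time. Two such functions that agree almost everywhere agree everywhere, in particular at $\tf$.

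\textit{Equation~\eqref{eq:test}.} In class J, the sum $x(t)+x(\tf-t)$ equals $x(\tf^+)$ at $t=0^-$ and at $t=\tf^+$. Thus $x$ is symmetric exactly when the measure $a$ vanishes on $[0,\tf]$, and then $\int\eta\,a\dt=0$. Conversely, testing with smooth cycles gives $a=0$ on $(0,\tf)$. Testing with the indicator of $(0,\tf/2)$, whose value at $0$ is $1/2$, excludes an atom at $0$, and oddness excludes one at $\tf$.

In class P, $x$ is continuous. It is symmetric exactly when $a=0$ on $(0,\tf)$, which smooth cycles detect. A symmetric protocol has opposite peak weights $p$ and $-p$ at $0$ and $\tf$. Hence $\dot x(t)$ and $\dot x(\tf-t)$ both jump by $\kappa p/m$ at $t=0$, and $a$ is continuous there. By oddness it is also continuous at $\tf$. So $a$ vanishes on the closed interval whenever it vanishes on the open one.

\section{Proofs for Sec.~\ref{sec:range}}

\subsection{Proof of: Kernel of the form \eqref{eq:kernels} $\Rightarrow$ Well-posedness and dissipativity}\label{app:media}

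Equation~\eqref{eq:mean}, integrated once if $m>0$, becomes
\begin{align*}
m\dot x+k*\dot x&=\kappa\int_{-\infty}^{t}\lam\,\mathrm{d}t' &&(m>0),\\
\gamma\dot x+(g+\kappa)*\dot x&=\kappa\lam &&(m=0,\ \gamma>0),
\end{align*}
where $k(t)=\gamma+\kappa t+\int_0^tg\,\mathrm{d}t'$ and all kernels are restricted to $t\ge0$. A Volterra equation $u+h*u=f$ with locally integrable $h$ and $f$ has the unique locally integrable solution $u=f-r*f$, where $r$ is locally integrable and depends only on $h$~\cite{gripenberg}. If $f$ is BV, then $r*f$ is locally absolutely continuous. So $\dot x$ is BV, and for $m>0$ it has the jumps required in class P.

Next, multiply the equation $\kappa\eta=L*y$ of a cycle by $\dot y$ and integrate:
\[
W[\eta]=\frac m2\dot y(\tf^+)^2+\frac\kappa2y(\tf)^2+\int\left[\gamma\dot y^2+\dot y\,(g*\dot y)\right]\dt .
\]
The function $q_s=e^{-st}*\dot y$ satisfies $\dot y=\dot q_s+sq_s$. Since $\dot y$ is bounded on $[0,\tf]$, Fubini's theorem gives
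\[
\int\dot y\,(g*\dot y)\dt=\int_{(0,\infty)}\Big[\tfrac12q_s(\tf)^2+s\!\int q_s^2\dt\Big]\rho(\mathrm{d}s).
\]
All contributions to $W[\eta]$ are thus nonnegative. If they all vanish and $\Gamma\neq0$, then $\dot y=0$ on $(0,\tf)$ and $m\dot y(\tf^+)=0$. The equation of motion then gives $\eta=0$.

\subsection{Proof of: Symmetry criterion $\Rightarrow$ Dissipativity}\label{app:sharp}

Let $\lf\ne0$, let $\lam$ be optimal, and assume the equivalence. Then $\lam$ and $x$ are symmetric, so Eq.~\eqref{eq:key} reads $W[\lam+\eta]=W[\lam]+W[\eta]$. Hence $W[\eta]\ge0$ for all cycles.

Suppose that $W[\eta]=0$. Then $\lam+\eta$ is also optimal, so $\lam+\eta$ and $x+y$ are symmetric. In particular, \textit{every cycle of zero cost is odd}. Furthermore, $y$ is symmetric, and by Eq.~\eqref{eq:test} both $\dot x$ and $\dot y$ are even on $[0,\tf]$. The right side of Eq.~\eqref{eq:rec} therefore vanishes. Its left side equals $\lf\,y(\tf^+)/2$, because $\lf-\lam$ is $\lf/2$ plus an odd term. Thus $y(\tf^+)=0$, which makes $y$ odd on $(0,\tf)$.

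Since $\eta$ is odd, its primitive $\zeta(t)=\int_{-\infty}^t\eta\,\mathrm{d}t'$ is an even cycle. Integrating the equation of motion shows that the mean velocity produced by $\zeta$ is $y$. Consequently $W[\zeta]=\kappa\int\zeta y\dt=0$ by parity. As a cycle of zero cost, $\zeta$ is also odd. Hence $\zeta=0$ and $\eta=0$, which proves Eq.~\eqref{eq:diss}.

\begin{thebibliography}{99}

\bibitem{schmiedl} T. Schmiedl and U. Seifert, Optimal finite-time processes in stochastic thermodynamics, Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{gomez} A. Gomez-Marin, T. Schmiedl, and U. Seifert, Optimal protocols for minimal work processes in underdamped stochastic thermodynamics, J. Chem. Phys. \textbf{129}, 024114 (2008).

\bibitem{loos} S. A. M. Loos, S. Monter, F. Ginot, and C. Bechinger, Universal symmetry of optimal control at the microscale, Phys. Rev. X \textbf{14}, 021032 (2024), arXiv:2311.00470.

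\bibitem{monter} S. Monter, S. A. M. Loos, and C. Bechinger, Optimal transitions between nonequilibrium steady states, Proc. Natl. Acad. Sci. USA \textbf{122}, e2510654122 (2025).

\bibitem{luo} T. Luo and Y. Zhang, Optimal transition in underdamped systems with memory, arXiv:2605.30897.

\bibitem{reinalter} L. F. Reinalter, S. Scheurer, and C. Bechinger, Role of boundary conditions in optimal transport with memory, arXiv:2612.36865.

\bibitem{naze22} P. Naz\'e, S. Deffner, and M. V. S. Bonan\c{c}a, Optimal finite-time processes in weakly driven overdamped Brownian motion, J. Phys. Commun. \textbf{6}, 083001 (2022).

\bibitem{naze23} P. Naz\'e, Analytical solution for optimal protocols of weak drivings, arXiv:2305.08597.

\bibitem{gatheral} J. Gatheral, A. Schied, and A. Slynko, Transient linear price impact and Fredholm integral equations, Math. Finance \textbf{22}, 445 (2012).

\bibitem{huberman} G. Huberman and W. Stanzl, Price manipulation and quasi-arbitrage, Econometrica \textbf{72}, 1247 (2004).

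\bibitem{graffi} D. Graffi, Sul teorema di reciprocit\`a nella dinamica dei corpi elastici, Mem. Accad. Sci. Ist. Bologna (10) \textbf{4}, 103 (1946/47).

\bibitem{gurtin} M. E. Gurtin, Variational principles for linear initial-value problems, Q. Appl. Math. \textbf{22}, 252 (1964).

\bibitem{ye} Y. Ye and D. Wang, Zero phase learning control using reversed time input runs, J. Dyn. Syst. Meas. Control \textbf{127}, 133 (2005).

\bibitem{aarnoudse} L. Aarnoudse and T. Oomen, Conjugate gradient MIMO iterative learning control using data-driven stochastic gradients, arXiv:2111.08445.

\bibitem{schwartz} L. Schwartz, \textit{Th\'eorie des distributions} (Hermann, Paris, 1966), Chap.~VI.

\bibitem{gripenberg} G. Gripenberg, S.-O. Londen, and O. Staffans, \textit{Volterra Integral and Functional Equations} (Cambridge University Press, Cambridge, 1990), Chap.~2, Sec.~3.

\end{thebibliography}

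\end{document}
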